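# Prediction Dimension Bounds for Contextual Quantile Minimization in Two-Stage Stochastic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for contextual stochastic optimization predict finitely many statistics of the conditional distribution and turn the prediction into a decision. For a two-stage linear program with an $r$-dimensional convex first-stage set, $r+1$ statistics determine an exact minimizer of the conditional value-at-risk. In this paper, we study how many are needed to minimize a quantile within an additive error $\varepsilon$. The statistics may be minimizers of convex losses or roots of estimating equations, chosen adaptively by a deterministic rule, or they may form any continuous function of the distribution.

We consider densities on a convex body that lie between $\lambda$ and a sufficiently large constant. Suppose that the problem data are rational and that the cost is a function of outcome minus decision, with a unique minimizer attainable in the interior of the support. For small $\varepsilon$ and $\lambda$, we prove that the number of statistics needed is $\min\{\varepsilon^{-r},(\lambda\varepsilon)^{-1}\}$, up to a polylogarithmic factor. Without a uniform lower bound on the density, it is $\Theta(\varepsilon^{-r})$, so one quantile regression per point of a decision grid is optimal up to a constant. Finally, we consider scheduling $n\ge3$ appointments with possibly dependent durations in a sufficiently large box, horizon $T$, and unit waiting cost $c^w$. For $\varepsilon\le nc^wT/600$, the logarithm of the number of statistics needed is of order $n\log(1+c^wT/\varepsilon)$, with absolute constants.

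## 1. Introduction

Operational decisions are often made after observing covariates that carry information on the uncertain parameters. A clinic, for example, knows the characteristics of its patients before it fixes their appointment times. Contextual stochastic optimization uses this information by optimizing against the conditional distribution. Because a multivariate distribution is a large object, many methods predict only a few of its statistics, such as moments, quantiles, or the optimal decision itself.

Tsang et al. (2025) recently proposed minimizing a conditional quantile of the cost of a two-stage linear program. One of their arguments for the quantile over the conditional value-at-risk (CVaR) is elicitability: the quantile minimizes an expected loss, whereas CVaR on its own does not. They use this loss to estimate the quantile at every first-stage decision, and they prove that minimizing the estimate is consistent. Their method therefore has two levels, and its hypotheses require a consistent regression at each of a continuum of decisions.

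It is natural to ask how far this requirement can be reduced. For CVaR, the two levels merge into one convex loss in $r+1$ variables, where $r$ is the dimension of the first-stage set. We show that the quantile admits no such reduction for a class of problems that includes the application in Tsang et al. (2025). For this class, we determine, up to logarithmic factors, how many statistics are needed to guarantee a regret of at most $\varepsilon$. We call this number the *prediction dimension*.

### 1.1. Contributions

Our results concern statistics obtained from convex losses or estimating equations by a deterministic adaptive rule, and statistics that depend continuously on the distribution. The statistics are evaluated exactly, so more data cannot remove the lower bounds. The distributions have densities between $\lambda$ and $B$ on a convex body.

- *Lower bound.* Consider any rational instance whose cost is a function of outcome minus decision, with a unique minimizer attainable in the interior of the support (Assumption 1). For every quantile level, large enough $B$, and small enough $\varepsilon$ and $\lambda$, the prediction dimension is $\Omega(\min\{\varepsilon^{-r},(\lambda\varepsilon)^{-1}\})$. Thus, without a uniform lower bound on the density, the regressions of Tsang et al. (2025) on a grid of decisions are optimal in number up to a constant.

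- *Upper bound.* For every two-stage linear program with $\ell$ random right-hand-side parameters and fixed $B$, the probabilities of $O((\lambda\varepsilon)^{-1}\log^{2\ell-2}(1/(\lambda\varepsilon)))$ fixed sets suffice. Together with the grid, this matches the lower bound up to the logarithmic factor. For fixed $\lambda>0$, the exponent of $1/\varepsilon$ drops from $r$ to one.

- *Application.* For single-server appointment scheduling with possibly dependent durations, we determine the logarithm of the prediction dimension up to absolute constants, jointly in the number $n\ge 3$ of appointments and in $\varepsilon\le nc^wT/600$. Here, the durations range over a sufficiently large box and the density bounds are not uniform. With the cost ratios of Tsang et al. (2025), any constant-factor guarantee needs exponentially many statistics in $n$.

### 1.2. Organization of the Paper

Section 2 reviews related work. Section 3 defines the prediction dimension, and Section 4 gives the general upper and lower bounds. Section 5 treats appointment scheduling, and Section 6 concludes. All proofs are in Appendix A.

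## 2. Relevant Literature

We first review how contextual methods represent the conditional distribution. We then discuss earlier dimension bounds and the techniques that we borrow.

### 2.1. Contextual Stochastic Optimization

Bertsimas and Kallus (2020) reweight the historical observations and so retain an estimate of the whole conditional distribution. Tsang et al. (2025) extend this approach to quantile objectives and generic estimators. Other methods pass the context through a finite-dimensional prediction. Ban and Rudin (2019) predict the decision, and Elmachtoub and Grigas (2022) predict a cost vector with a convex loss. Kannan et al. (2025) predict a regression function and add pooled residuals.

For expectation objectives, Ye et al. (2026) study low-dimensional representations that suffice for linear optimization. The closest quantitative result that we know is due to Gopalan et al. (2024). They show that about $\varepsilon^{-2/3}$ linear statistics of a scalar outcome approximate the expectations of all convex Lipschitz functions within $\varepsilon$. We study a single cost, a multivariate outcome, and an objective that is nonlinear in the distribution.

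### 2.2. Elicitation Complexity and Approximation Theory

Elicitation complexity is the smallest dimension of a statistic, within a specified class, that minimizes an expected loss and determines a given target (Lambert et al., 2008; Frongillo and Kash, 2021). Ramaswamy and Agarwal (2016) prove that a convex loss needs $M-1$ dimensions to identify the most likely of $M$ labels. Dearborn and Frongillo (2020) show that no finite-dimensional identifiable statistic determines the mode or the modal interval.

The shortest prediction interval is the special case of quantile minimization with cost $|\xi-x|$. Brehmer and Gneiting (2021) and Fissler et al. (2021) prove that it is not elicitable. These results concern exact recovery. To our knowledge, no rates in the regret were known for quantile minimization.

Several of our tools have earlier sources. The subgradient argument in Lemma 1 is due to Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021). Its extension to adaptive queries is standard in information-based complexity (Traub et al., 1988), and the use of the Borsuk–Ulam theorem follows DeVore et al. (1989). The upper bound combines the relations among half-space indicators of Varchenko and Gelfand (1987) with the sparse grids of Smolyak (1963). The finite differences in the lower bound are suggested by the rational generating functions of lattice points in polyhedra (Barvinok, 2002). Our main new ingredient is the family of distributions in Theorem 2, which attains the trade-off between $\varepsilon$ and $\lambda$ for every instance satisfying Assumption 1.

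## 3. The Prediction Dimension of Quantile Minimization

Section 3.1 states the optimization problem, and Section 3.2 specifies which statistics a method may use.

### 3.1. Problem Setting

Let $\mathcal X\subset\mathbb R^n$ be a compact convex set of dimension $r\ge1$. Let $\Xi\subset\mathbb R^\ell$ be compact and convex with nonempty interior. As in Tsang et al. (2025), the second-stage cost is

$$f(x,\xi)=\min\{\mathbf q^\top y\mid \mathbf Tx+\mathbf Wy+\mathbf C\xi\ge\mathbf h,\ y\ge0\}=\max_{j=1,\dots,J}\ \pi_j^\top(\mathbf h-\mathbf Tx-\mathbf C\xi).\tag{1}$$

We assume that it is finite on $\mathcal X\times\Xi$, and $\pi_1,\dots,\pi_J$ are the dual vertices. Fix $\tau\in(0,1)$. For a distribution $P$ on $\Xi$, define

$$Q_\tau(x;P)=\inf\{t\mid P(f(x,\xi)\le t)\ge\tau\},\qquad v^\star(P)=\min_{x\in\mathcal X}Q_\tau(x;P).$$

The *regret* of $x$ is $Q_\tau(x;P)-v^\star(P)$. In the contextual problem, $P$ is the conditional distribution of $\xi$ given the context $Z=z$.

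Let $L>0$ be a common Lipschitz constant of the functions $f(\cdot,\xi)$. Quantiles are monotone and commute with adding constants. Hence, $Q_\tau(\cdot;P)$ is also $L$-Lipschitz, and the minimum is attained.

Let $\mathbb U$ be the uniform distribution on $\Xi$. For $0<\lambda\le1\le B$, define

$$\mathcal P(\lambda,B)=\{P\mid\lambda\le dP/d\mathbb U\le B\},\qquad\mathcal P_+=\bigcup_{\lambda,B}\mathcal P(\lambda,B).$$

Under any $P\in\mathcal P_+$, the cost is bounded and its support is an interval. Therefore, $Q_\tau(x;P)$ is the unique minimizer of $u\mapsto\mathbb E_P\,\rho_\tau(f(x,\xi)-u)$, where $\rho_\tau(s)=s(\tau-\mathbf 1(s<0))$ is the check loss. In particular, these distributions satisfy the integrability and uniqueness assumptions of Tsang et al. (2025).

### 3.2. Summaries of the Conditional Distribution

A *query of dimension $k$* takes one of two forms.

- **(a)** It specifies a convex set $\mathcal U\subseteq\mathbb R^k$ and a loss $\mathsf L(u,\xi)$ that is convex in $u$. Its answers under $P$ are the minimizers of $\mathbb E_P\,\mathsf L(u,\xi)$ over $\mathcal U$.
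- **(b)** It specifies a set $\mathcal U\subseteq\mathbb R^k$ and a function $H(u,\xi)\in\mathbb R^k$. Its answers under $P$ are the points $u\in\mathcal U$ with $\mathbb E_PH(u,\xi)=0$.

We require $\mathsf L(u,\cdot)$ and $H(u,\cdot)$ to be $\mathbb U$-integrable for each $u\in\mathcal U$.

**Definition 1.** A *summary of dimension $d$* on a class $\mathcal P\subseteq\mathcal P_+$ is one of the following.

- A *regression summary* is a deterministic rule that poses queries of total dimension at most $d$. Each query may depend on the earlier answers, and every query posed under $P\in\mathcal P$ must have an answer. We write $\Gamma(P)$ for the set of possible answer sequences.
- A *continuous summary* is a map from $\mathcal P$ to $\mathbb R^d$ that is continuous in total variation. We write $\Gamma(P)$ for the singleton containing its value.

A summary is *$\varepsilon$-sufficient* if there is a map $\psi$ into $\mathcal X$ such that $\psi(u)$ has regret at most $\varepsilon$ for all $P\in\mathcal P$ and all $u\in\Gamma(P)$. The *prediction dimension* $d(\varepsilon;\mathcal P)$ is the smallest dimension of an $\varepsilon$-sufficient summary.

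The map $\psi$ need not be continuous or easy to compute. Note also that $d(\varepsilon;\mathcal P)$ cannot decrease when $\mathcal P$ is enlarged.

**Example 3.1 (Expectation and CVaR).** The loss $f(x,\xi)$ on $\mathcal X$ is a query of dimension $r$ whose answers minimize the expected cost. The loss $u+(f(x,\xi)-u)^+/(1-\tau)$ on $\mathcal X\times\mathbb R$ is a query of dimension $r+1$ whose answers give exact CVaR minimizers (Rockafellar and Uryasev, 2000).

**Example 3.2 (Regressions).** Each check-loss regression at a decision $x$ is a query of dimension one. Hence, any deterministic search over $\mathcal X$ that evaluates the inner problem of Tsang et al. (2025) at most $d$ times is a regression summary of dimension $d$. Moments, probabilities of events, and score equations of parametric models are queries of form (b).

**Remark 1.** Some restriction on summaries is necessary. An arbitrary loss can encode any finite vector in one real number (Frongillo and Kash, 2021). Moreover, logarithmically many adaptive continuous measurements can approximate any vector (Krieg et al., 2024), which is why our continuous summaries are not adaptive. Our lower bounds do not cover randomized rules or discontinuous global minimizers of nonconvex losses.

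## 4. Bounds on the Prediction Dimension

Section 4.1 states the assumption needed for the lower bound. Section 4.2 gives two upper bounds that do not need it, and Section 4.3 shows that the smaller of the two is nearly optimal. Constants in this section may depend on $f$, $\mathcal X$, $\Xi$, $\tau$, and $B$, but not on $\varepsilon$ or $\lambda$.

### 4.1. Assumptions

**Assumption 1.** We have $\ell=n$ and $f(x,\xi)=\varphi(\xi-x)$, where $\varphi(y)=\max_{j\le J}(a_j^\top y+b_j)$. In addition,

- **(a)** the vectors $a_j$ are rational, and the linear space $V$ parallel to the affine hull of $\mathcal X$ is spanned by rational vectors;
- **(b)** $\varphi$ has a unique minimizer $y^\circ$ on $\mathbb R^n$, and $\mathcal X+y^\circ$ meets the interior of $\Xi$.

Assumption 1 describes problems that penalize a mismatch between a plan and an outcome. One example is the multi-product newsvendor problem with positive rational holding and shortage costs, when $\mathcal X$ is a rational polytope that meets the interior of $\Xi$. Appointment scheduling is another (see Section 5). Some assumption is needed, since no statistics are required if one decision is best for all outcomes.

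### 4.2. Upper Bounds

We begin with the direct discretization of the approach of Tsang et al. (2025).

**Proposition 1.** *Let $D$ be the diameter of $\mathcal X$. For every $\varepsilon>0$, check-loss regressions on a grid of decisions give $d(\varepsilon;\mathcal P_+)\le(1+2LD/\varepsilon)^r$.*

When the density is bounded away from zero, far fewer statistics suffice. The reason is that all the events $\{f(x,\xi)\le t\}$ are cut out by half-spaces with normals in one finite set. Their probabilities can therefore be assembled from a small common collection of sets.

**Theorem 1.** *For every cost of the form (1) and every $B\ge1$, there is a constant $C$ such that, for all $\lambda\in(0,1]$ and $\varepsilon\in(0,1/2]$,*

$$d(\varepsilon;\mathcal P(\lambda,B))\le\frac{C}{\lambda\varepsilon}\log^{2\ell-2}\frac1{\lambda\varepsilon}.$$

*The bound is achieved by the probabilities of a collection of parallelepipeds that is fixed in advance.*

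### 4.3. Lower Bound

The next lemma reduces the lower bound to a construction. It asks for a cube of distributions whose optimal value is low on the whole boundary and high at the center.

**Lemma 1.** *Let $\mu_0,\mu_1^\pm,\dots,\mu_M^\pm$ be nonnegative measures such that*

$$P_\sigma=\mu_0+\sum_{j=1}^M\big[(1+\sigma_j)\mu_j^++(1-\sigma_j)\mu_j^-\big]\tag{2}$$

*belongs to $\mathcal P\subseteq\mathcal P_+$ for every $\sigma\in[-1,1]^M$. Suppose that, for some $t\in\mathbb R$,*

- *(i) $v^\star(P_\sigma)\le t$ whenever $\|\sigma\|_\infty=1$;*
- *(ii) $P_0(f(x,\xi)\le t+\varepsilon)<\tau$ for every $x\in\mathcal X$.*

*Then, for every summary of dimension less than $M$, there is $\sigma$ with $\|\sigma\|_\infty=1$ and $\Gamma(P_\sigma)\cap\Gamma(P_{-\sigma})\ne\emptyset$. No decision has a quantile of at most $t+\varepsilon$ under both distributions. In particular, $d(\varepsilon;\mathcal P)\ge M$.*

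We can now state the main result.

**Theorem 2.** *Suppose that Assumption 1 holds, and let $\lambda_0=\min\{\tau,1-\tau\}/4$. There are constants $B_0\ge1$, $\varepsilon_0\in(0,1/2]$, and $c>0$ such that, for all $B\ge B_0$, $\lambda\in(0,\lambda_0]$, and $\varepsilon\in(0,\varepsilon_0]$,*

$$d(\varepsilon;\mathcal P(\lambda,B))\ge c\min\Big\{\varepsilon^{-r},\frac1{\lambda\varepsilon}\Big\}.\tag{3}$$

The proof places part of the probability near a lattice of spacing $\eta$. Periodicity creates about $\eta^{-r}$ tied decisions. Rationality gives an interval of cost thresholds, of length proportional to $\eta$, on which the largest number of covered lattice points is constant. We then perturb the lattice weights to raise the coverage of any chosen tied decision by about $\eta^r$, while keeping the density bounded. Raising the threshold by $\varepsilon$ gains only $O(\lambda\varepsilon)$ from the uniform background. The construction therefore works when $\eta\gtrsim\varepsilon$ and $\eta^r\gtrsim\lambda\varepsilon$, which explains the two terms in (3).

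**Corollary 1.** *Under the assumptions of Theorem 2,*

$$c\min\Big\{\varepsilon^{-r},\frac1{\lambda\varepsilon}\Big\}\le d(\varepsilon;\mathcal P(\lambda,B))\le C\min\Big\{\varepsilon^{-r},\frac1{\lambda\varepsilon}\log^{2n-2}\frac1{\lambda\varepsilon}\Big\}.$$

*In particular, the prediction dimension is $\Theta(\varepsilon^{-r})$ if also $\lambda\le\varepsilon^{r-1}$, and $d(\varepsilon;\mathcal P_+)=\Theta(\varepsilon^{-r})$.*

The obstruction already appears with two contexts.

**Corollary 2.** *Under the assumptions of Theorem 2, consider a summary whose dimension is less than the right-hand side of (3). There is a distribution of $(Z,\xi)$, with $Z$ uniform on $\{-1,1\}$ and both conditional distributions in $\mathcal P(\lambda,B)$, such that one output of the summary is valid for both contexts. Every decision has regret greater than $\varepsilon$ in at least one of the two contexts.*

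Thus, a decision that depends on the context only through this output has regret greater than $\varepsilon$ with probability at least one half. This remains true if the decision rule knows the joint distribution. For example, adding pooled residuals to predicted conditional moments cannot remove the regret.

## 5. Appointment Scheduling

We now consider the application in Tsang et al. (2025), with unit costs $c^u,c^w,c^o>0$ for idle time, waiting, and overtime. The decision $x$ allocates a horizon $T>0$ among $n$ appointments, so $\mathcal X=\{x\ge0\mid\sum_ix_i=T\}$. Given durations $s$, the waiting and idle times satisfy $w_1=0$ and

$$w_{i+1}=(w_i+s_i-x_i)^+,\qquad\iota_i=(x_i-s_i-w_i)^+,\qquad i=1,\dots,n.$$

The cost is

$$f(x,s)=c^u\sum_{i=1}^n\iota_i+c^w\sum_{i=1}^nw_i+c^ow_{n+1}.\tag{4}$$

We take $\Xi=[0,\bar s]^n$ with $\bar s\ge(2+c^u/c^o)T$, and we allow dependent durations.

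The cost (4) is the value of a linear program with right-hand side $s-x$, and it vanishes only when $s=x$. Hence, for rational unit costs and $n\ge2$, Assumption 1 holds with $r=n-1$. With six appointments, Corollary 1 gives a prediction dimension of $\Theta(\varepsilon^{-5})$ on $\mathcal P_+$, whereas six statistics give an exact CVaR minimizer.

The constants in Corollary 1 depend on $n$. The next theorem is uniform in $n$ and also covers large regrets.

**Theorem 3.** *For the problem above, let $\Lambda=c^wT/\varepsilon$. If $n\ge3$ and $n\Lambda\ge600$, then*

$$\frac{n}{1800}\log(1+\Lambda)\le\log d(\varepsilon;\mathcal P_+)\le9n\log(1+\Lambda).$$

The same construction limits multiplicative guarantees.

**Corollary 3.** *For the problem above, let $c^u:c^w:c^o=0.5:1:10$, $n\ge3$, and $1<\alpha\le1+n/600$. Suppose that a summary and a map $\psi$ satisfy $Q_\tau(\psi(u);P)\le\alpha v^\star(P)$ for all $P\in\mathcal P_+$ and $u\in\Gamma(P)$. Then the summary has dimension at least $(\alpha/(\alpha-1))^{n/1800}$.*

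In particular, summaries of dimension polynomial in $n$ cannot guarantee a factor $o(n/\log n)$ on $\mathcal P_+$.

## 6. Conclusion

The quantile of the cost of a fixed decision can be learned by one regression, but this advantage over CVaR does not survive optimization over decisions. Under Assumption 1, and for the summaries in Definition 1, a regret of $\varepsilon$ requires $\Theta(\varepsilon^{-r})$ statistics when the density has no uniform lower bound. With fixed bounds $\lambda\le\lambda_0$ and $B\ge B_0$, the requirement falls to $1/\varepsilon$, up to logarithmic factors.

Several questions remain open. Corollary 1 leaves a logarithmic gap when $n\ge2$ and $\lambda$ is larger than $\varepsilon^{r-1}$. Our hard distributions have dependent coordinates, so smaller summaries may exist for independent durations such as those simulated by Tsang et al. (2025). We also do not know whether randomized queries help or whether the rationality assumption can be removed.

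## Appendix A. Mathematical Proofs

### A.1. Proof of Proposition 1

Let $\{x_1,\dots,x_k\}$ be a maximal subset of $\mathcal X$ with pairwise distances greater than $\varepsilon/L$. Comparing volumes in the affine hull of $\mathcal X$ gives $k\le(1+2LD/\varepsilon)^r$. The convex loss $\sum_{i=1}^k\rho_\tau(f(x_i,\xi)-u_i)$ has the unique answer $u_i=Q_\tau(x_i;P)$. Let $\psi$ select a point $x_i$ with the smallest $u_i$. By maximality, some grid point is within $\varepsilon/L$ of an optimal decision, so the regret is at most $\varepsilon$. ∎

### A.2. Proof of Theorem 1

We divide the proof into four steps.

*Step 1. We reduce to linearly independent normals.* For fixed $x$ and $t$, the event $\{f(x,\xi)\le t\}$ has the form $\{a_j^\top\xi\le\beta_j,\ j\le J\}$, where $a_j=-\mathbf C^\top\pi_j$ does not depend on $(x,t)$. A constraint with $a_j=0$ is either redundant or makes the event empty, so we may assume that all $a_j\ne0$.

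Let $\chi_j=\mathbf 1(a_j^\top\xi\le\beta_j)$ and $\chi_I=\prod_{j\in I}\chi_j$, with $\chi_\emptyset=1$. Call $I$ independent if the vectors $(a_j)_{j\in I}$ are linearly independent. We claim that each $\chi_I$ is almost everywhere a linear combination of functions $\chi_{I'}$ with $I'$ independent, and that the absolute coefficients sum to at most $2^{|I|^2}$.

This is immediate if $I$ is independent. Otherwise, choose a nonempty $I_0\subseteq I$ and nonzero numbers $\gamma_j$ with $\sum_{j\in I_0}\gamma_ja_j=0$. Then $\sum_{j\in I_0}\gamma_j(a_j^\top\xi-\beta_j)$ is constant. After changing all signs if necessary, it is nonpositive, so its terms cannot all be positive. Hence,

$$\prod_{j\in I_0:\,\gamma_j>0}(1-\chi_j)\prod_{j\in I_0:\,\gamma_j<0}\chi_j=0\quad\text{almost everywhere}.$$

Multiply by $\chi_{I\setminus I_0}$ and expand. This expresses $\chi_I$ as a signed sum of fewer than $2^{|I|}$ functions indexed by proper subsets of $I$. The claim follows by induction, since $|I|+(|I|-1)^2\le|I|^2$.

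*Step 2. We construct the summary.* For each independent $I$, extend $(a_j)_{j\in I}$ to a basis of $\mathbb R^\ell$. Shifting and positively scaling these linear forms gives an affine bijection $\Phi_I$ that maps $\Xi$ into $[0,1)^\ell$. Almost everywhere on $\Xi$, the function $\chi_I$ is the indicator of $\Phi_I(\xi)\in\prod_i[0,\zeta_i)$ for some $\zeta\in[0,1]^\ell$. Under every $P\in\mathcal P(\lambda,B)$, the vector $\Phi_I(\xi)$ has a Lebesgue density bounded by a constant $C_1$.

By binary expansion, $[0,\zeta_i)$ is a disjoint union of dyadic intervals, with at most one of each length. Thus, $\prod_i[0,\zeta_i)$ is a disjoint union of dyadic boxes, of which at most $(k+1)^{\ell-1}$ have volume $2^{-k}$.

For an integer $m\ge1$, let the summary consist of the probabilities $P(\Phi_I(\xi)\in R)$, for all independent $I$ and all dyadic boxes $R\subseteq[0,1)^\ell$ of volume at least $2^{-m}$. Its dimension is at most

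$$2^J\sum_{k=0}^m(k+1)^{\ell-1}2^k=O(m^{\ell-1}2^m).\tag{5}$$

If $P,P'\in\mathcal P(\lambda,B)$ have the same summary, then Step 1 gives, for all $x$ and $t$,

$$|P(f(x,\xi)\le t)-P'(f(x,\xi)\le t)|\le2^{J^2}C_1\sum_{k>m}(k+1)^{\ell-1}2^{-k}\le C_2m^{\ell-1}2^{-m}.\tag{6}$$

*Step 3. We bound the growth of the distribution function.* We claim that there is a constant $c_1>0$ such that

$$P\big(f(x,\xi)\le Q_\tau(x;P)+s\big)\ge\tau+c_1\lambda s\tag{7}$$

for all $x\in\mathcal X$, $P\in\mathcal P(\lambda,B)$, and $s\in(0,1]$.

Let $A=\{\xi\in\Xi\mid f(x,\xi)\le Q_\tau(x;P)\}$. This set is convex, and $P(A)\ge\tau$. If $P(A)\ge(1+\tau)/2$, then (7) holds for any $c_1\le(1-\tau)/2$. Otherwise,

$$\tau/B\le\mathbb U(A)\le1-(1-\tau)/(2B),$$

so $a=\mathbb U(A)^{1/\ell}$ lies in a fixed compact subinterval of $(0,1)$.

Let $F=1+\max f-\min f$, with extrema taken over $\mathcal X\times\Xi$. Set $\theta=s/F$ and $A'=(1-\theta)A+\theta\Xi$. Then $A\subseteq A'\subseteq\Xi$, and convexity gives $f(x,\cdot)\le Q_\tau(x;P)+s$ on $A'$. The Brunn–Minkowski inequality gives $\mathbb U(A')^{1/\ell}\ge a+\theta(1-a)$. Therefore,

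$$P(A')-P(A)\ge\lambda\big(\mathbb U(A')-\mathbb U(A)\big)\ge\lambda\,\ell a^{\ell-1}(1-a)s/F,$$

which proves (7).

*Step 4. We choose the decision.* Let $m\ge1$ be the smallest integer with $C_2m^{\ell-1}2^{-m}\le c_1\lambda\varepsilon/2$. Then $m=O(\log(1/(\lambda\varepsilon)))$ and $2^m=O(m^{\ell-1}/(\lambda\varepsilon))$, so (5) gives the stated dimension.

If $P$ and $P'$ have the same summary, then (6) and (7) imply $Q_\tau(x;P')\le Q_\tau(x;P)+\varepsilon/2$ for all $x$. The same holds with $P$ and $P'$ exchanged. For each possible output, fix a distribution $P'\in\mathcal P(\lambda,B)$ with that output, and let $\psi$ return an optimal decision for $P'$. Its regret is at most $\varepsilon$ under every distribution in the class with that output. ∎

### A.3. Proof of Lemma 1

First, consider a continuous summary. The Borsuk–Ulam theorem states that every continuous map from the boundary of $[-1,1]^M$ to $\mathbb R^d$, with $d<M$, takes the same value at some pair $\pm\sigma$. Applying it to the summary of $P_\sigma$ gives the required pair.

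Next, consider a regression summary, and fix an answer sequence in $\Gamma(P_0)$. Take one of its queries, of dimension $k$, with answer $u$. We show that $u$ remains an answer under $P_\sigma$ whenever $\sigma\in[-1,1]^M$ satisfies $k$ homogeneous linear equations. For a query of form (b), this follows from

$$\mathbb E_{P_\sigma}H(u,\xi)=\sum_j\sigma_j\int H(u,\xi)\,(\mu_j^+-\mu_j^-)(d\xi).$$

For a query of form (a), integrate the loss against each of $\mu_0$ and $\mu_j^\pm$, and extend the results by $+\infty$ outside $\mathcal U$. These measures are bounded above by $P_0$, so we obtain proper convex functions with the common domain $\mathcal U$. Their sum is minimized at $u$.

The subdifferential of a finite sum of proper convex functions is the sum of their subdifferentials whenever the relative interiors of their domains intersect (Rockafellar, 1970, Theorem 23.8). Hence, these functions have subgradients $g_0,g_j^\pm$ at $u$ with $g_0+\sum_j(g_j^++g_j^-)=0$. The coefficients in (2) are nonnegative, so

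$$g_0+\sum_j\big[(1+\sigma_j)g_j^++(1-\sigma_j)g_j^-\big]=\sum_j\sigma_j(g_j^+-g_j^-)$$

is a subgradient at $u$ of the expected loss under $P_\sigma$. If this vector in $\mathbb R^k$ vanishes, then $u$ is an answer under $P_\sigma$.

The whole sequence imposes fewer than $M$ equations, so they have a solution with $\|\sigma\|_\infty=1$. The vector $-\sigma$ is also a solution. By induction on the queries, the fixed answer sequence belongs to both $\Gamma(P_\sigma)$ and $\Gamma(P_{-\sigma})$.

Finally, suppose that some $x$ has a quantile of at most $t+\varepsilon$ under both distributions. Then both give probability at least $\tau$ to $\{f(x,\xi)\le t+\varepsilon\}$. So does their average $P_0$, which contradicts (ii). By (i), every decision therefore has regret greater than $\varepsilon$ under one of them. ∎

### A.4. Proof of Theorem 2

Choose $x^\circ$ in the relative interior of $\mathcal X$ with $x^\circ+y^\circ$ in the interior of $\Xi$. Translate decisions by $-x^\circ$ and outcomes by $-x^\circ-y^\circ$. Then subtract $\min\varphi$ from the cost and multiply it by a positive integer. These operations change regrets only by a constant factor. We may thus assume that

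- $\mathcal X\subset V$ contains $0$ in its relative interior, and $\Xi$ contains $0$ in its interior;
- $a_j\in\mathbb Z^n$ for all $j$, and $\varphi(0)=0<\varphi(y)$ for $y\ne0$.

Let $K_t=\{y\mid\varphi(y)\le t\}$, so that $f(x,\xi)\le t$ if and only if $\xi\in x+K_t$. Let $\mathbb B(R)$ be the closed Euclidean ball of radius $R$ about the origin. By convexity, $K_t$ shrinks to $\{0\}$ as $t\downarrow0$. We can therefore fix positive constants $R$, $t_0$, and $R_0$, in this order, such that

$$\begin{gathered}\mathbb B(3R)\subseteq\Xi,\qquad\mathbb U(\mathbb B(3R))\le\tau/4,\\ \mathbb B(3R_0)\subseteq K_{t_0}\subseteq K_{2t_0}\subseteq\mathbb B(R),\qquad V\cap\mathbb B(2R_0)\subseteq\mathcal X.\end{gathered}\tag{8}$$

The lattice $\mathcal L=V\cap\mathbb Z^n$ has rank $r$. Throughout, $\eta\in(0,t_0]$ is smaller than a suitable constant, and no constant depends on $\eta$. We divide the proof into five steps.

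*Step 1. We find an interval of thresholds with constant maximal coverage.* For $x\in V$, define

$$Y(x,t)=\{z\in\mathbb Z^n\mid\eta z\in x+K_t\}=\{z\in\mathbb Z^n\mid a_j^\top z\le k_j(x,t),\ j\le J\},$$

where $k_j(x,t)=\lfloor(a_j^\top x+t-b_j)/\eta\rfloor$. For $v\in\mathcal L$, we have $Y(x+\eta v,t)=Y(x,t)+v$.

Let $\mathcal F$ be a bounded fundamental domain of $\mathcal L$ in $V$. For $x\in\eta\mathcal F$ and $t\in[t_0,t_0+\eta]$, the argument of each floor ranges over an interval of bounded length. Thus, at most $C_0$ different sets $Y(x,t)$ occur, for a constant integer $C_0$. By periodicity, the nondecreasing function $m(t)=\max_{x\in V}|Y(x,t)|$ takes at most $C_0$ values on $[t_0,t_0+\eta]$. It therefore agrees at two consecutive points of the grid $t_0+i\eta/C_0$, $i=0,\dots,C_0$.

Set $\delta=\eta/(3C_0)$. We have shown that there is $t$ with $[t-\delta,t+2\delta]\subseteq[t_0,2t_0]$ and

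$$m(t-\delta)=m(t+2\delta)=:m.$$

Fix this $t$, and choose $x_0\in\eta\mathcal F$ such that $Y=Y(x_0,t-\delta)$ has $m$ points. Then $Y=Y(x_0,t+2\delta)$ as well. Write $x_v=x_0+\eta v$ for $v\in\mathcal L$.

Let $\mathbb U_z$ be the uniform distribution on the ball with center $\eta z$ and radius $\delta/\max_j\|a_j\|$. This radius is at most $\eta/3$, so the balls are disjoint. On each ball, $\varphi(\cdot-x)$ differs from its value at the center by at most $\delta$. Hence, for $\varepsilon\le\delta$, $v\in\mathcal L$, and $x\in V$,

$$\mathbb U_z(x_v+K_t)=\mathbf 1(z\in Y+v),\qquad\sum_{z\in\mathbb Z^n}\mathbb U_z(x+K_{t+\varepsilon})\le m.\tag{9}$$

*Step 2. We construct a sparse finite difference of the indicator of $Y$.* Consider the subspaces $\{y\in V\mid a_j^\top y=0,\ j\in I\}$, for $I\subseteq\{1,\dots,J\}$, that are lines. Each such line is rational. Choose one lexicographically positive vector of $\mathcal L$ on each, and let $E$ be the set of these vectors.

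Since $K_{t_0}$ is bounded, the forms $a_1,\dots,a_J$ have rank $r$ on $V$. Any subfamily of smaller rank extends to one of rank $r-1$, so all its members vanish on some common $e\in E$. In particular, $E\ne\emptyset$.

For $S\subseteq E$, let $e_S=\sum_{e\in S}e$, and define

$$g(z)=\sum_{S\subseteq E}(-1)^{|S|}\mathbf 1(z-e_S\in Y),\qquad z\in\mathbb Z^n.$$

Call a coset of $\mathcal L$ in $\mathbb Z^n$ a *fiber*. We claim that, for a constant $G\ge1$,

$$\sum_{v\in\mathcal L}|g(z+v)|\le G\qquad\text{for all }z\in\mathbb Z^n.\tag{10}$$

Write $k_j=k_j(x_0,t-\delta)$ and $\bar a=\max_j\sum_{e\in E}|a_j^\top e|$. Let $I(z)=\{j\mid|a_j^\top z-k_j|\le\bar a\}$. Each constraint outside $I(z)$ has the same truth value at all the points $z-e_S$.

Suppose that the forms indexed by $I(z)$ have rank less than $r$ on $V$, and choose $e\in E$ on which they all vanish. The terms of $g(z)$ indexed by $S$ and $S\cup\{e\}$ then cancel for each $S\not\ni e$, so $g(z)=0$.

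Consequently, if $g(z)\ne0$, then $I(z)$ indexes $r$ forms that are independent on $V$. Their values determine $z$ within its fiber, and each value is one of $2\bar a+1$ integers. Each fiber thus contains at most $J^r(2\bar a+1)^r$ points with $g\ne0$. Since $|g|\le2^{|E|}$, this proves (10).

Let $Y_{\min}$ consist of the lexicographically smallest point of $Y$ in each fiber that meets $Y$, and let $N=|Y_{\min}|$. Every $e_S$ with $S\ne\emptyset$ is lexicographically positive, so $g(y)=1$ for $y\in Y_{\min}$. By (8), the set $Y$ has $\Omega(\eta^{-n})$ points, and each fiber contains $O(\eta^{-r})$ of them. Hence,

$$N=\Omega(\eta^{r-n}).\tag{11}$$

*Step 3. We select perturbations that interfere little with each other.* For $v\in\mathcal L$, define the signed measure on $\mathbb Z^n$ with weights

$$\nu_v(z)=\sum_{y\in Y_{\min}}\sum_{S\subseteq E}(-1)^{|S|}\mathbf 1(z=y+v-e_S).$$

Its total mass is zero because $E\ne\emptyset$. Given $z$ and $S$, at most one pair $(y,v)$ satisfies $z=y+v-e_S$. Thus,

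$$\sum_{v\in\mathcal L}|\nu_v(z)|\le\omega:=2^{|E|}\qquad\text{for all }z.\tag{12}$$

Moreover, $\nu_v(Y+v')=\sum_{y\in Y_{\min}}g(y+v-v')$. Step 2 therefore gives, for every $v'\in\mathcal L$,

$$\nu_{v'}(Y+v')=N,\qquad\sum_{v\in\mathcal L}|\nu_v(Y+v')|\le GN.$$

The set $\mathcal V_0=\{v\in\mathcal L\mid\|\eta v\|\le R_0\}$ has $\Omega(\eta^{-r})$ elements. Keep each element independently with probability $1/(4G)$. Given that $v'$ is kept, the sum of $|\nu_v(Y+v')|$ over the other kept elements $v$ has mean at most $N/4$. By Markov's inequality, this sum is at most $N/2$ with probability at least one half.

Delete every kept element for which the sum exceeds $N/2$. For some outcome, this leaves a set $\mathcal V$ with $|\mathcal V|\ge|\mathcal V_0|/(8G)$ and

$$\sum_{v\in\mathcal V\setminus\{v'\}}|\nu_v(Y+v')|\le N/2\qquad\text{for all }v'\in\mathcal V.$$

Let $M=\lfloor|\mathcal V|/2\rfloor=\Omega(\eta^{-r})$, and choose distinct elements $v_1^\pm,\dots,v_M^\pm$ of $\mathcal V$. Define $\theta_j=\nu_{v_j^+}-\nu_{v_j^-}$ and $\theta_\sigma=\sum_j\sigma_j\theta_j$. If $\sigma\in[-1,1]^M$ and $\sigma_j=\pm1$, then

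$$\theta_\sigma(Y+v_j^\pm)\ge N-N/2=N/2.\tag{13}$$

*Step 4. We define the distributions.* Let $\mathcal Z=\{z\in\mathbb Z^n\mid\|\eta z\|\le2R\}$. By (8), we have $R_0\le R/3$. For small $\eta$ and every $v\in\mathcal V_0$, the set $\mathcal Z$ therefore contains $Y+v$ and the support of $\nu_v$. Also, $\|x_v\|\le2R_0$, so

$$x_v\in\mathcal X,\qquad\mathbb B(R_0)\subseteq x_v+K_t\subseteq\mathbb B(3R).\tag{14}$$

Let $\mathbb U_{\rm in}$ and $\mathbb U_{\rm out}$ be the uniform distributions on $\mathbb B(R_0)$ and $\Xi\setminus\mathbb B(3R)$. Set

$$\begin{gathered}\kappa=\frac{\lambda_0}{|\mathcal Z|},\qquad\Delta=\frac{\kappa N}{2\omega},\\ p_{\rm in}=\tau-\lambda\mathbb U(K_t)-\kappa m-\Delta,\qquad p_{\rm out}=1-\lambda-\lambda_0-p_{\rm in}.\end{gathered}$$

Since $N\le m\le|\mathcal Z|$ and $\lambda\le\lambda_0$, we have $p_{\rm in}\ge\tau-3\lambda_0>0$ and $p_{\rm out}\ge1-\tau-2\lambda_0>0$. Since $\kappa=\Theta(\eta^n)$, (11) gives $\Delta\ge c_2\eta^r$ for a constant $c_2>0$. Define

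$$P_\sigma=\lambda\mathbb U+p_{\rm in}\mathbb U_{\rm in}+p_{\rm out}\mathbb U_{\rm out}+\kappa\sum_{z\in\mathcal Z}\Big(1+\frac{\theta_\sigma(z)}\omega\Big)\mathbb U_z.$$

By (12), each coefficient in parentheses lies in $[0,2]$. As $\theta_\sigma$ has total mass zero, $P_\sigma$ is a probability distribution on $\Xi$. The supports of the $\mathbb U_z$ are disjoint and have volume $\Theta(\eta^n)$. Hence, $P_\sigma\in\mathcal P(\lambda,B_0)$ for a constant $B_0$.

To obtain the form (2), take $\mu_j^\pm=(\kappa/\omega)\sum_z\max\{\pm\theta_j(z),0\}\,\mathbb U_z$. The remainder $\mu_0=P_0-\sum_j(\mu_j^++\mu_j^-)$ is nonnegative by (12).

*Step 5. We verify the conditions of Lemma 1.* Suppose that $\sigma_j=\pm1$, and let $v=v_j^\pm$. By (9), (13), and (14),

$$P_\sigma(x_v+K_t)\ge\lambda\mathbb U(K_t)+p_{\rm in}+\kappa m+\Delta=\tau.$$

This proves condition (i).

For condition (ii), let $\varepsilon\le\delta$, $x\in\mathcal X$, and $A=x+K_{t+\varepsilon}$. The set $A$ lies in a ball of radius $R$, so $\mathbb U(A)\le\tau/4$. If $A$ does not meet $\mathbb B(R_0)$, then

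$$P_0(A)\le\lambda+\lambda_0+\mathbb U_{\rm out}(A)\le\frac\tau2+\frac{\tau/4}{1-\tau/4}<\tau.$$

Otherwise, $A\subseteq\mathbb B(3R)$, and (9) gives

$$P_0(A)\le\lambda\mathbb U(K_{t+\varepsilon})+p_{\rm in}+\kappa m=\tau-\Delta+\lambda\big(\mathbb U(K_{t+\varepsilon})-\mathbb U(K_t)\big).$$

Convexity and $\varphi(0)=0$ imply $K_{t+\varepsilon}\subseteq(1+\varepsilon/t)K_t$. The last difference is therefore at most $(1+\varepsilon/t_0)^n-1\le C_3\varepsilon$. Thus, condition (ii) holds whenever

$$\varepsilon\le\frac\eta{3C_0}\qquad\text{and}\qquad C_3\lambda\varepsilon<c_2\eta^r.$$

Both inequalities hold for $\eta=C_4\max\{\varepsilon,(\lambda\varepsilon)^{1/r}\}$ with a large enough constant $C_4$. This $\eta$ is as small as required once $\varepsilon$ is below a constant $\varepsilon_0$. Lemma 1 now gives

$$d(\varepsilon;\mathcal P(\lambda,B))\ge M\ge c\min\{\varepsilon^{-r},(\lambda\varepsilon)^{-1}\}.$$

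This completes the proof. ∎

### A.5. Proofs of Corollaries 1 and 2

The two-sided bound in Corollary 1 combines Proposition 1 with Theorems 1 and 2. For $\mathcal P_+$, apply Proposition 1, and apply Theorem 2 with $\lambda=\min\{\lambda_0,\varepsilon^{r-1}\}$.

For Corollary 2, apply Lemma 1 to the family constructed in Section A.4. Take the resulting $P_\sigma$ and $P_{-\sigma}$ as the conditional distributions given $Z=1$ and $Z=-1$. ∎

### A.6. Proof of Theorem 3

*Step 1. We prove the upper bound.* Let $A_i=\sum_{j<i}x_j$ be the arrival times, so that $A_1=0$ and $A_{n+1}=T$. The times $D_i=A_i+w_i$ satisfy $D_1=0$ and $D_{i+1}=\max\{A_{i+1},D_i+s_i\}$. They are therefore nondecreasing functions of $A$. Summing the identities $w_{i+1}-\iota_i=w_i+s_i-x_i$ gives $\sum_i\iota_i=T-\sum_is_i+w_{n+1}$. Hence,

$$f(x,s)=c^u\Big(T-\sum_is_i\Big)+(c^u+c^o)(D_{n+1}-T)+c^w\sum_{i=1}^n(D_i-A_i).$$

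If $x'\in\mathcal X$ has arrival times $A'\le A$, it follows that

$$f(x',s)\le f(x,s)+c^w\sum_{i=1}^n(A_i-A_i')\qquad\text{for all }s.\tag{15}$$

Let $k=\lceil2n\Lambda\rceil\le3n\Lambda$ and $b=\lceil n/k\rceil$. Split $\{1,\dots,n\}$ into consecutive blocks of length $b$, with a possibly shorter last block. There are at most $m=\min\{n,k\}$ blocks. Define $A_i'$ by rounding the first arrival time in the block of $i$ down to a multiple of $T/k$, and keep $A_{n+1}'=T$. This gives a feasible schedule with

$$\sum_{i=1}^n(A_i-A_i')\le(b-1)T+nT/k\le2nT/k\le\varepsilon/c^w.$$

By (15), check-loss regressions at all rounded schedules form an $\varepsilon$-sufficient summary.

The number of rounded schedules is at most $\binom{m+k}m\le(e(1+k/m))^m$. If $k\ge n$, the logarithm of this bound is $n(1+\log(1+k/n))$. If $k<n$, it is $k\log(2e)$. In both cases, it is at most $3n\log(1+k/n)\le9n\log(1+\Lambda)$.

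*Step 2. We construct mutually incompatible scenarios.* For the lower bound, redefine $b=\lceil64/\Lambda\rceil$ and $m=\lfloor(n-1)/b\rfloor$. If $\Lambda\ge64$, then $m-1=n-2\ge n/3$. If $\Lambda<64$, then $b\le128/\Lambda$, and $n\Lambda\ge600$ gives

$$m-1\ge n\Lambda/192-2\ge n\Lambda/600.$$

In both cases, $m\ge2$.

Let $\Sigma=\{y\in\mathbb R_+^m\mid\sum_ky_k=T\}$, and let $p_k=(k-1)b+1$ for $k=1,\dots,m$. For $y\in\Sigma$, let $x^y$ allocate $y_k$ to appointment $p_k$ and zero to the other appointments. Let the scenario $s^y$ equal $x^y$, except that its last duration is $a=c^uT/c^o$. We also use the scenarios $s^0=0$ and $s^\infty=(2T,0,\dots,0,a)$. All these scenarios lie in $\Xi$. For every $x\in\mathcal X$, (4) gives

$$\begin{gathered}f(x^y,s^y)=f(x,s^0)=c^uT,\\ f(x,s^\infty)\ge c^uT+c^w(n-1)T>c^uT+2\varepsilon.\end{gathered}\tag{16}$$

Given $x\in\mathcal X$, let $X_k=\sum_{i=p_k}^{p_k+b-1}x_i$. In scenario $s^y$, the overtime is at least $a$, and each of the appointments $p_k+1,\dots,p_k+b$ waits at least $(y_k-X_k)^+$. Therefore,

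$$f(x,s^y)\ge c^uT+c^wb\sum_k(y_k-X_k)^+\ge c^uT+\frac{c^wb}2\|y-X\|_1,\tag{17}$$

where the last inequality uses $\sum_kX_k\le T=\sum_ky_k$.

Let $\mathcal Y$ be a maximal subset of $\Sigma$ with pairwise $\ell_1$-distances greater than $8T/(\Lambda b)$. By (17), the inequality $f(x,s^y)\le c^uT+2\varepsilon$ implies $\|y-X\|_1\le4T/(\Lambda b)$. For each $x$, it thus holds for at most one $y\in\mathcal Y$.

The $\ell_1$-balls of radius $8T/(\Lambda b)$ about the points of $\mathcal Y$ cover $\Sigma$. Projecting onto the first $m-1$ coordinates and comparing volumes gives

$$|\mathcal Y|\ge(\Lambda b/16)^{m-1}\ge\max\{4,\Lambda/16\}^{m-1}.$$

Let $M=\lfloor|\mathcal Y|/2\rfloor$, which is at least $|\mathcal Y|^{1/3}$ because $|\mathcal Y|\ge4$. If $\Lambda\ge64$, then $(\Lambda/16)^4\ge1+\Lambda$, so $\log M\ge n\log(1+\Lambda)/36$. If $\Lambda<64$, then $\log M\ge n\Lambda/1800$. In both cases,

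$$\log M\ge\frac n{1800}\log(1+\Lambda).\tag{18}$$

*Step 3. We apply Lemma 1.* Choose distinct points $y_1^\pm,\dots,y_M^\pm$ of $\mathcal Y$. Set $\zeta=\min\{\varepsilon/2,c^uT\}$ and $t=c^uT+\zeta$. For each of the scenarios $s^0$, $s^\infty$, and $s^{y_j^\pm}$, take a relative neighborhood in $\Xi$ on which the cost differs from that of the scenario by at most $\zeta$, for every $x$. Let $\mathbb U^0$, $\mathbb U^\infty$, and $\mathbb U_j^\pm$ be the uniform distributions on these neighborhoods.

With $\kappa=\min\{\tau,1-\tau\}/(8M)$, define

$$P_\sigma=\frac\kappa2\mathbb U+(\tau-2\kappa)\mathbb U^0+\kappa\sum_{j=1}^M\big[(1+\sigma_j)\mathbb U_j^++(1-\sigma_j)\mathbb U_j^-\big]+p_\infty\mathbb U^\infty,$$

where $p_\infty=1-\tau+3\kappa/2-2M\kappa>0$. These distributions belong to $\mathcal P_+$ and have the form (2).

If $\sigma_j=\pm1$, then (16) shows that the schedule $x^{y_j^\pm}$ costs at most $t$ with probability at least $(\tau-2\kappa)+2\kappa=\tau$. This proves condition (i).

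Now fix any $x\in\mathcal X$. If a point in one of the neighborhoods costs at most $t+\varepsilon$, then the corresponding scenario costs at most $c^uT+2\varepsilon$. By Step 2, this excludes $s^\infty$ and all but at most one of the $s^{y_j^\pm}$. Hence,

$$P_0(f(x,s)\le t+\varepsilon)\le\kappa/2+(\tau-2\kappa)+\kappa<\tau.$$

This proves condition (ii). The lower bound follows from Lemma 1 and (18). ∎

### A.7. Proof of Corollary 3

Use the family in Section A.6 with $\varepsilon=2(\alpha-1)c^uT$. Since $c^w=2c^u$, we have $\Lambda=1/(\alpha-1)$ and $n\Lambda\ge600$. Also, $t\le2c^uT$, so $\alpha v^\star(P_\sigma)\le\alpha t\le t+\varepsilon$ whenever $\|\sigma\|_\infty=1$. A summary with the stated guarantee thus yields a quantile of at most $t+\varepsilon$ under each of these distributions. By Lemma 1 and (18), its dimension is at least $M\ge(\alpha/(\alpha-1))^{n/1800}$. ∎
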